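\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\renewcommand{\phi}{\varphi}
\newcommand{\lae}{\mathsf{TLAE}}
\newcommand{\nbox}{{[\mathsf{A}]}}
\newcommand{\ndia}{{\langle\mathsf{A}\rangle}}
\newcommand{\bbox}{\blacksquare}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\h}{\mathsf{H}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\step}{\rightsquigarrow}

\begin{document}

\title{Moments as finite records:\\
a short completeness proof for the temporal logic of actions and expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article gives a short proof that the Temporal Logic of Actions
and Expectations ($\lae$) of van Berkel, Lyon, and Pascucci is weakly complete
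for its intended frames. The first part recalls the logic. In the second part,
we build a model whose moments are finite sequences of maximally consistent
sets, so that the past is linear and finite by construction. One application
of a derived induction rule shows that every maximally consistent set ends
such a sequence. The only results presupposed are the textbook facts on
maximally consistent sets that hold in every normal modal logic. Last, we
compare the argument with the original one, in which it replaces a step that
fails as stated.
\end{abstract}

\noindent\textit{Keywords}: Action logic $\cdot$ Branching time $\cdot$
Finite past $\cdot$ Temporal logic $\cdot$ Weak completeness

\section{Introduction}\label{Sec:introduction}

Agents learn from what they have done. A cook who trusts a recipe can point to
the occasions on which it worked, and weigh them against those on which it did
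not. Building on von Wright's account of instrumental goodness \cite{Wri63},
van Berkel, Lyon, and Pascucci \cite{BLP} analyse such judgments in the logic
$\lae$, which adds past operators to the logic of actions and expectations of
\cite{BerPas18}. In their semantics the future may branch, whereas the past of
a moment is a finite chain. Thus, successes and failures can be counted.

The main theorem of \cite{BLP} states that every valid formula of $\lae$ is
derivable.\footnote{This is Theorem~4 of \cite{BLP}. All numbered references
to that work, and all comments on its proof, concern the arXiv text. We have
not compared it with the journal text.} The argument given there, the only one
for $\lae$ that we know of, adapts the Fischer-Ladner construction
\cite{FisLad79}. Any proof by model construction has to answer two questions:
\begin{itemize}
\item[(q1)] \textit{Why is the past of each moment linear and finite?}
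\item[(q2)] \textit{Why does each consistent formula hold at some moment?}
\end{itemize}

\paragraph{Contributions.}
We answer q1 by definition: a moment is a finite record of the course of
events since the beginning of time. We answer q2 by induction inside the
logic: `being the end of a record' is expressed by a formula that holds at the
beginning of time and is passed on to all successors, and any such formula is
a theorem. This proves the theorem for the full language, with the axioms and
frames of \cite{BLP}. No Fischer-Ladner closure, theory of atomic sets, or
existence lemma for a transitive closure is needed.

The ingredients have well-known sources. Taking paths as moments is
unravelling, and agreement on finitely many formulae is the equivalence used
in filtration (see \cite[Sections 2.3 and 4.5]{BlaRijVen01}). Applying an
induction axiom to a disjunction that describes the reachable states is the
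device used by Kozen and Parikh \cite{KozPar81} for propositional dynamic
logic. Tracing states back to an initial one is familiar from linear temporal
logic with past operators, as treated by Lichtenstein and Pnueli
\cite{LicPnu00}; for branching time with past operators, see Reynolds
\cite{Rey00}. Our contribution is a combination of these ideas under which the
frame properties of $\lae$ need almost no verification.

\paragraph{Outline.}
Section~\ref{Sec:logic} presents the language, semantics, and axioms of
$\lae$. Section~\ref{Sec:completeness} contains the proof. In
Section~\ref{Sec:closing}, we compare it with the argument of \cite{BLP}.

\section{The Logic $\lae$}\label{Sec:logic}

The definitions of this section are those of \cite[Section 3]{BLP}.

\subsection{The Formal Language}

Fix finitely many agents and finitely many atomic action types
$\delta_1,\dots,\delta_n$. \emph{Action types} are given by
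$\Delta ::= \delta_j \mid \Delta\cup\Delta \mid \overline{\Delta}$. Each agent
$\alpha$ comes with \emph{constants} $\mathfrak{d}^{\alpha}_j$ (`$\alpha$ has
just performed $\delta_j$') and $\e^{\alpha}$ (`the expectations of $\alpha$
are met'). With $p$ ranging over propositional variables, \emph{formulae} are
given by
$$
\phi ::= p \mid \e^{\alpha} \mid \mathfrak{d}^{\alpha}_j \mid \neg\phi \mid
\phi\rightarrow\phi \mid \Box\phi \mid \nbox\phi \mid \bbox\phi \mid \h\phi .
$$
The four boxes refer, in this order, to the possible next moments, the actual
next moment, the previous moment, and all earlier moments. Their duals are
$\Diamond$, $\ndia$, $\bdia$, and $\p$. The other connectives, $\top$, and
$\bot$ are the usual abbreviations. The performance of $\Delta$ by $\alpha$ is
expressed by a Boolean combination $t(\Delta^{\alpha})$ of constants:
$$
t(\delta_j^{\alpha}) := \mathfrak{d}^{\alpha}_j, \qquad
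t(\overline{\Delta}^{\alpha}) := \neg t(\Delta^{\alpha}), \qquad
t((\Delta\cup\Gamma)^{\alpha}) := t(\Delta^{\alpha})\lor t(\Gamma^{\alpha}).
$$

\subsection{Semantics and Axioms}

\begin{definition}[Frame, Model, Truth]
A \emph{frame} consists of a set $W$ of moments, a set $W_c\subseteq W$ for
each constant $c$, and a binary relation $R_O$ on $W$ for each box
$O\in\{\Box,\nbox,\bbox,\h\}$. A \emph{model} $\M$ adds a valuation $V$ of the
variables and constants such that $V(c)=W_c$. A variable or constant $a$ is
true at the moments in $V(a)$, the connectives are classical, and
$\M,w\models O\phi$ iff $\M,v\models\phi$ for all $v$ with $R_Owv$.
\end{definition}

If $\beta$ is a Boolean combination of constants, then the set $W_\beta$ of
moments at which $\beta$ is true depends on the frame alone.

\begin{definition}[$\lae$-frame, $\lae$-model]
A \emph{$\lae$-frame} is a frame with the following
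properties:\footnote{In \cite[Definition 6]{BLP}, the conclusion of p(A3) is
misprinted as $w=v$. The explanation and the proof given there both use
functionality, as stated here.}
\begin{center}
\normalfont
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l p{9cm}}
p(A3) & If $R_{\nbox}wu$ and $R_{\nbox}wv$, then $u=v$.\\
p(A4) & $R_{\nbox}\subseteq R_{\Box}$.\\
p(A5) & For distinct agents $\alpha_1,\dots,\alpha_r$ ($r\geq 1$) and any
action types $\Delta_1,\dots,\Delta_r$: if $w$ has an $R_\Box$-successor in
each set $W_{t(\Delta_i^{\alpha_i})}$, then it has one in their intersection.\\
p(A6) & If $w$ has an $R_\Box$-successor in $W_{\e^\alpha}$, then it has one
outside $W_{\e^\alpha}$.\\
p(A10;A11) & $R_{\bbox}$ is the converse of $R_\Box$.\\
p(A12) & If $R_{\bbox}wu$ and $R_{\bbox}wv$, then $u=v$.\\
p(A9;A14) & $R_{\h}$ is the transitive closure of $R_{\bbox}$.\\
p(A13) & Either $w$ has no $R_{\h}$-successor, or some $R_{\h}$-successor of
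$w$ has none.
\end{tabular}
\end{center}
A \emph{$\lae$-model} is a model on such a frame. We write $\models\phi$ if
$\phi$ is true at every moment of every $\lae$-model.
\end{definition}

\begin{definition}[Axiomatisation]
We write $\vdash\phi$ if $\phi$ can be derived by modus ponens (R0) and the
rules $\phi/\Box\phi$ (R1) and $\phi/\h\phi$ (R2) from the following axioms:
\begin{center}
\normalfont
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l p{8.3cm}}
A0 & All propositional tautologies\\
A1, A2, A7, A8 & $O(\phi\rightarrow\psi)\rightarrow(O\phi\rightarrow O\psi)$,
for $O=\Box,\nbox,\h,\bbox$\\
A3 & $\ndia\phi\rightarrow\nbox\phi$\\
A4 & $\Box\phi\rightarrow\nbox\phi$\\
A5 & $\bigwedge_{i=1}^{r}\Diamond t(\Delta_i^{\alpha_i})\rightarrow
\Diamond\bigwedge_{i=1}^{r}t(\Delta_i^{\alpha_i})$, for distinct
$\alpha_1,\dots,\alpha_r$\\
A6 & $\Diamond\e^{\alpha}\rightarrow\Diamond\neg\e^{\alpha}$\\
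A9 & $\h\phi\leftrightarrow(\bbox\phi\land\bbox\h\phi)$\\
A10 & $\phi\rightarrow\Box\bdia\phi$\\
A11 & $\phi\rightarrow\bbox\Diamond\phi$\\
A12 & $\bdia\phi\rightarrow\bbox\phi$\\
A13 & $\h\bot\lor\p\h\bot$\\
A14 & $\h(\phi\rightarrow\bbox\phi)\rightarrow(\bbox\phi\rightarrow\h\phi)$
\end{tabular}
\end{center}
A set of formulae is \emph{consistent} if no finite conjunction of its members
has a derivable negation.
\end{definition}

Necessitation for $\nbox$ follows from R1 and A4, and for $\bbox$ from R2 and
A9. Hence, all four boxes are normal.

\section{Soundness and Weak Completeness}\label{Sec:completeness}

\begin{theorem}[Soundness]\label{thm:soundness}
If $\vdash\phi$, then $\models\phi$.
\end{theorem}

\begin{proof}
The rules preserve validity, and A0--A2, A7, and A8 hold on all frames. Each
of A3--A6 and A10--A13 is immediate from the property that bears its name.
Axiom A9 holds since an $R_{\h}$-step is an $R_{\bbox}$-step, possibly
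followed by an $R_{\h}$-step. For A14, let $\h(\phi\rightarrow\bbox\phi)$ and
$\bbox\phi$ be true at $w$. By induction on $k\geq1$, $\phi$ is true at every
moment reached from $w$ in $k$ steps of $R_{\bbox}$.
\end{proof}

From now on, $X$, $Y$, and $Z$ range over the maximally consistent sets (MCSs)
of the whole language. For $O\in\{\Box,\nbox\}$, we write $S_OXY$ if
$\{\psi\mid O\psi\in X\}\subseteq Y$. We use two facts that hold in every
normal modal logic \cite[Section 4.2]{BlaRijVen01}:
\begin{itemize}
\item[(F1)] Membership in an MCS respects the Boolean connectives, and
$\vdash\psi$ iff $\psi$ belongs to every MCS.
\item[(F2)] $O\psi\in X$ iff $\psi\in Y$ for all $Y$ with $S_OXY$.
\end{itemize}

The formula $\h\bot$ marks the beginning of time. Our first lemma says that
one may reason by induction from there.

\begin{lemma}[Induction Rule]\label{lm:induction}
If $\vdash\h\bot\rightarrow\chi$ and $\vdash\chi\rightarrow\Box\chi$, then
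$\vdash\chi$.
\end{lemma}

\begin{proof}
The following formulae are derivable:
\begin{center}
\begin{tabular}{l l l}
1. & $\Diamond\neg\chi\rightarrow\neg\chi$ & second premise\\
2. & $\neg\chi\rightarrow\bbox\neg\chi$ & A11, 1, normality of $\bbox$\\
3. & $\bbox\neg\chi\rightarrow\h\neg\chi$ & 2, R2, A14\\
4. & $\neg\chi\rightarrow\neg\h\bot$ & first premise\\
5. & $\neg\chi\rightarrow\h\neg\h\bot$ & 2, 3, 4, normality of $\h$
\end{tabular}
\end{center}
By 4 and 5, $\neg\chi$ refutes both disjuncts of A13. Hence, $\vdash\chi$.
\end{proof}

\begin{lemma}\label{lm:past}
Let $S_\Box XY$. Then, (i) $\bbox\psi\in Y$ iff $\psi\in X$, and
(ii) $\h\psi\in Y$ iff $\psi\in X$ and $\h\psi\in X$.
\end{lemma}

\begin{proof}
If $\psi\in X$, then $\bdia\psi\in Y$ by A10, so $\bbox\psi\in Y$ by A12. If
$\neg\psi\in X$, then $\bdia\neg\psi\in Y$ by A10, so $\bbox\psi\notin Y$.
This proves (i). Claim (ii) follows from (i) and A9.
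\end{proof}

Fix a finite set $\Sigma$ of formulae that is closed under subformulae and
contains $\h\bot$ and all constants.

\begin{definition}[Record]\label{def:record}
We write $X\sim Y$ if $X\cap\Sigma=Y\cap\Sigma$, and $X\step Y$ if there is a
$Z$ with $S_\Box XZ$ and $Z\sim Y$. A \emph{record} is a finite sequence
$w=(X_0,\dots,X_k)$ of MCSs, with $k\geq0$, such that
$$
\h\bot\in X_0 \qquad\text{and}\qquad X_0\step X_1\step\cdots\step X_k .
$$
Its \emph{label} is $\ell(w):=X_k$. We write $wY$ for the sequence $w$
extended by $Y$.
\end{definition}

In other words, after each step we may exchange the set just reached for any
other that agrees with it on $\Sigma$. Without this freedom, a set containing
$\bdia^k\top$ for all $k$ could never be reached. With it, every set can, and
this is the answer to q2.

\begin{lemma}[Reachability]\label{lm:reach}
Every MCS is the label of a record.
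\end{lemma}

\begin{proof}
Let $E$ be the set of labels of records. If $X\in E$ and $X\sim Y$, then
$Y\in E$: replacing the last entry $X$ of a record by $Y$ gives a record (for
$k=0$, because $\h\bot\in\Sigma$). Thus, $E$ is a union of $\sim$-classes.
There are finitely many classes, and the class of $X$ consists of the MCSs
that contain
$$
\bigwedge_{\psi\in\Sigma\cap X}\psi\ \land
\bigwedge_{\psi\in\Sigma\setminus X}\neg\psi .
$$
Let $\chi$ be the disjunction of these formulae, one for each class included
in $E$ (the empty disjunction is $\bot$). Then, for every $X$, we have
$\chi\in X$ iff $X\in E$.

If $\h\bot\in X$, then $(X)$ is a record, so $\chi\in X$. Hence,
$\vdash\h\bot\rightarrow\chi$ by (F1). If $X=\ell(w)$ and $S_\Box XY$, then
$wY$ is a record, so $\chi\in Y$. Hence, $\vdash\chi\rightarrow\Box\chi$ by
(F2) and (F1). Lemma~\ref{lm:induction} now gives $\vdash\chi$, and so $E$
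contains every MCS.
\end{proof}

\begin{definition}[Record Model over $\Sigma$]\label{def:model}
The model $\M$ is given as follows:
\begin{itemize}
\item[--] $W$ is the set of records;
\item[--] $R_\Box wv$ iff $v=wY$ for some $Y$;
\item[--] $R_{\nbox}wv$ iff $v=wY$ for some $Y$ with $S_{\nbox}\ell(w)Y$;
\item[--] $R_{\bbox}$ is the converse of $R_\Box$, and $R_{\h}$ is the
transitive closure of $R_{\bbox}$;
\item[--] $V(a):=\{w\mid a\in\ell(w)\}$ for each variable or constant $a$, and
$W_c:=V(c)$.
\end{itemize}
\end{definition}

Note that $R_{\h}wv$ holds iff the record $v$ is a proper initial segment of
$w$, which answers q1. Note also that $R_{\nbox}$ allows no exchange of sets.
The exchanges add possible next moments, but never a second actual one.

The labels of the $R_\Box$-successors of $w$ are exactly the sets that are
$\sim$-equivalent to an $S_\Box$-successor of $\ell(w)$. Equivalent sets agree
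on every Boolean combination $\beta$ of members of $\Sigma$. For such $\beta$,
(F2) therefore yields
\begin{equation}\tag{$*$}\label{eq:box}
\Box\beta\in\ell(w)\quad\text{iff}\quad
\beta\in\ell(v)\text{ for all $v$ with }R_\Box wv .
\end{equation}

\begin{lemma}\label{lm:frame}
The record model $\M$ is a $\lae$-model.
\end{lemma}

\begin{proof}
Properties p(A4), p(A10;A11), and p(A9;A14) are part of
Definition~\ref{def:model}. Property p(A12) holds since an $R_{\bbox}$-step
deletes the last entry of a record. Property p(A13) holds since every record
equals or extends a record $(X_0)$, which has no $R_{\h}$-successor.

For p(A3), let $S_{\nbox}XY$ and $S_{\nbox}XZ$. If $\psi\in Y$, then
$\ndia\psi\in X$, so $\nbox\psi\in X$ by A3, and $\psi\in Z$. By symmetry,
$Y=Z$.

Last, let $\beta$ be a Boolean combination of constants. Then $v\in W_\beta$
iff $\beta\in\ell(v)$. By \eqref{eq:box} applied to $\neg\beta$, a record $w$
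has an $R_\Box$-successor in $W_\beta$ iff $\Diamond\beta\in\ell(w)$. Thus,
p(A5) and p(A6) hold at $w$ because $\ell(w)$ contains all instances of A5 and
A6.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lm:truth}
For every $\theta\in\Sigma$ and every record $w$, we have $\M,w\models\theta$
iff $\theta\in\ell(w)$.
\end{lemma}

\begin{proof}
We argue by induction on $\theta$. Variables and constants are covered by the
definition of $V$, and the connectives by (F1). Let $\theta=O\psi$ for a box
$O$, and let $w=(X_0,\dots,X_k)$. By the induction hypothesis, it suffices to
show that $O\psi\in X_k$ iff $\psi\in\ell(v)$ for all $v$ with $R_Owv$.
\begin{itemize}
\item[--] $O=\Box$. This is \eqref{eq:box}.

\item[--] $O=\nbox$. If $S_{\nbox}X_kY$, then $S_\Box X_kY$ by A4, so $wY$ is
a record. Hence, the labels of the $R_{\nbox}$-successors of $w$ are exactly
the $S_{\nbox}$-successors of $X_k$, and (F2) applies.

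\item[--] $O=\h$. Since $\h\bot\in X_0$, normality gives $\h\psi\in X_0$. For
$i<k$, the set $X_{i+1}$ agrees on $\h\psi\in\Sigma$ with an
$S_\Box$-successor of $X_i$. So, by Lemma~\ref{lm:past}(ii),
$\h\psi\in X_{i+1}$ iff $\psi\in X_i$ and $\h\psi\in X_i$. It follows that
$\h\psi\in X_k$ iff $\psi\in X_i$ for all $i<k$, as required.

\item[--] $O=\bbox$. If $k=0$, then $w$ has no $R_{\bbox}$-successor, and
$\bbox\psi\in X_0$ by A9, since $\h\psi\in X_0$. If $k>0$, then $X_k$ agrees
on $\bbox\psi\in\Sigma$ with an $S_\Box$-successor of $X_{k-1}$. So, by
Lemma~\ref{lm:past}(i), $\bbox\psi\in X_k$ iff $\psi\in X_{k-1}$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Weak Completeness]\label{thm:completeness}
If $\models\phi$, then $\vdash\phi$.
\end{theorem}

\begin{proof}
Suppose that $\not\vdash\phi$. Let $\Sigma$ consist of the constants and the
subformulae of $\phi$ and of $\h\bot$. By (F1), some MCS omits $\phi$, and by
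Lemma~\ref{lm:reach} it is the label of a record $w$. By
Lemmas~\ref{lm:frame} and~\ref{lm:truth}, the record model over $\Sigma$ is a
$\lae$-model in which $\phi$ is false at $w$.
\end{proof}

\section{Closing Remarks}\label{Sec:closing}

The argument of \cite[Section 4]{BLP} starts from a closure operation with six
clauses. Its moments are the atomic sets, that is, the maximal consistent
subsets of the closure once single negations have been added. It takes over
two existence lemmas from propositional dynamic logic, and it then has to
establish the frame properties for the resulting finite structure. In the
proof above, closure under subformulae suffices, five of the eight frame
properties hold by the shape of the model, and a witness for $\p\psi$ is found
among the entries of the record itself. Axioms A11, A13, and A14 are used only
in the five lines of Lemma~\ref{lm:induction}.

Some departure from the model on atomic sets is in fact necessary, since that
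model is not a $\lae$-model, contrary to \cite[Lemma 4]{BLP}. There,
$R_{\bbox}AB$ holds iff $\bigwedge A\land\bdia\bigwedge B$ is consistent.
Consider a $\lae$-model on the natural numbers in which $R_\Box=R_{\nbox}$ is
the successor relation and all constants are false. Let $A_i$ be the set of
formulae of the closure that are true at $i$. By soundness, each $A_i$ is an
atomic set and $R_{\bbox}A_{i+1}A_i$. As there are only finitely many atomic
sets, $R_{\bbox}$ has a cycle. If p(A12) held, the whole past of a moment on
this cycle would lie on the cycle, and p(A13) would fail.
Theorem~\ref{thm:completeness} shows that the completeness theorem of
\cite{BLP} is nevertheless correct.

Last, the construction in \cite{BLP} was designed to produce a finite model.
Finiteness is not part of the theorem, but it is recovered by pruning.

\begin{corollary}
If $\not\vdash\phi$, then $\phi$ is false at a moment of a finite
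$\lae$-model.
\end{corollary}

\begin{proof}
Take $\Sigma$ and $w=(X_0,\dots,X_k)$ as in the proof of
Theorem~\ref{thm:completeness}. Call $k$ the \emph{height} of $w$, and let $N$
be $k$ plus the modal depth of $\phi$. Select $(X_0)$. For each selected $u$
of height below $N$, select finitely many $R_\Box$-successors: one for each
$\sim$-class that occurs among the labels of its $R_\Box$-successors, its
$R_{\nbox}$-successor if there is one, and the next initial segment of $w$ if
$u$ is a proper initial segment of $w$.

The selected records form a finite set that contains $w$ and is closed under
non-empty initial segments. Restrict $\M$ to this set. Properties p(A5) and
p(A6) are vacuous at height $N$, and below it they depend only on which
classes occur among the labels of the successors. The other properties are
inherited. Below height $N$, both \eqref{eq:box} and the $R_{\nbox}$-successors
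are retained. Hence, the proof of Lemma~\ref{lm:truth} applies to all
$\theta\in\Sigma$ and selected $u$ for which the modal depth of $\theta$ plus
the height of $u$ is at most $N$. In particular, $\phi$ is false at $w$.
\end{proof}

\end{document}
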